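\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,times}
\usepackage{amsthm,amsmath,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\nd}{nd}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\hS}{\widehat{\mathcal{S}}}

\begin{document}

\begin{center}
{\bf\LARGE Short Proofs of Identifiability and Consistency for\\[4pt]
Quadratic Variance Function (QVF) DAG Models}

\vspace*{.15in}
Claude. Autonomous unpublished manuscript
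\end{center}

\begin{abstract}
In a QVF DAG model, the variance of each node given its parents is a prescribed quadratic function of its conditional mean. Park and Raskutti proved that the distribution of such a model determines its graph. We prove this theorem at full strength, and under weaker hypotheses, in a few lines. The proof compares two candidate graphs at the first node where their parents differ, and it uses only the tower property of conditional expectation. We also give a short, self-contained proof that their OverDispersion Scoring (ODS) algorithm is consistent in high dimensions, at their sample size. This second result needs corrections: two examples show that it fails as printed, and we prove a corrected statement.
\end{abstract}

\section{Introduction}

A distribution usually factorizes according to many directed acyclic graphs (DAGs), so a DAG can be learned from observational data only under further assumptions. Park and Raskutti~\cite{PR}, extending their work on Poisson models~\cite{PR15}, showed that a known quadratic relation between conditional means and variances is such an assumption. Their identifiability theorem \cite[Theorem 2.2]{PR} is the main subject of this paper. They also gave an algorithm, ODS, and a guarantee that it recovers the graph from finitely many samples \cite[Corollary 3.11]{PR}, which we treat as well. All references to~\cite{PR}, including our corrections, concern the arXiv version of April 2017. We have not compared it with the journal version.

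The proofs of identifiability that we know for these models analyze a procedure that rebuilds the graph. In~\cite{PR}, each variable is rescaled by a weight depending on the conditioning set, an overdispersion score is computed, and an induction shows that minimizing the score yields a causal ordering. The passage from the ordering to the edges is left implicit. Later work uses moment ratios for Poisson and hypergeometric models~\cite{PS,PH}, or recovers whole topological layers at a time~\cite{Zhou}. Rajendran et al.~\cite{RKGA} derive the theorem from a general result on greedy search, with a forward phase for the ordering and a backward phase for the edges. See~\cite{Ni} for a recent survey.

Our proof rebuilds nothing. It rests on one observation: the variance of a node's parental mean, given any set of non-descendants, has a formula in which the graph does not appear. Applying this formula twice, at a single node, shows that two candidate graphs cannot differ. There are no weights, no comparison of scores between nodes, and no separate stage for the edges. The formula itself is not new. It is a rearrangement of the computation in~\cite{PR}, and moment forms of it appear in~\cite{PS,PH}. Deriving a contradiction from two candidate graphs is also an established strategy, used by Peters and B\"uhlmann~\cite{PB} for Gaussian models with equal variances. What we add is that the two together leave almost nothing to prove.

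The saving is larger for the finite-sample guarantee, whose proof fills most of the appendix of~\cite{PR}. The regression steps are analyzed there by the primal-dual witness method~\cite{Wainwright}, which also underlies the general treatments in~\cite{LST,LSRC}. We replace it by a direct descent argument, in the spirit of Tropp's perturbation argument for least squares~\cite{Tropp}. For the ordering step, we estimate the numerator of the score, which is a polynomial in two moments. This avoids solving for the perturbations that move the score by a given amount. All the concentration we need follows from one elementary inequality of the self-normalized type studied by Bercu and Touati~\cite{BT}, which we prove.

Section~\ref{SecClass} defines the models and states the identifiability theorem. Section~\ref{SecAlg} states the guarantees for ODS and lists how they differ from those in~\cite{PR}. Section~\ref{SecEx} gives the two counterexamples. The theorems are proved in the Appendix. A reader interested only in identifiability needs just Proposition~\ref{PropT} and Appendix~\ref{AppIde}.

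\section{Quadratic Variance Function (QVF) DAG models and Identifiability}
\label{SecClass}

Let $G$ be a DAG on $V=\{1,\dots,p\}$. We write $\pa(j)$ for the parents of $j$, and $\nd(j)$ for the nodes other than $j$ that are not descendants of $j$. A \emph{causal ordering} lists every node after its parents. A random vector $X=(X_1,\dots,X_p)$ follows a DAG model on $G$ if its law is the product of the conditional laws of $X_j$ given $X_{\pa(j)}$. Integrating out the descendants of $j$ gives the local Markov property: the law of $X_j$ given $X_{\nd(j)}$ equals its law given $X_{\pa(j)}$.

\subsection{Quadratic Variance Function (QVF) DAG models}

Fix real coefficients $(\beta_{j0},\beta_{j1})_{j=1}^p$. A DAG model is a \emph{QVF DAG model} with these coefficients if its conditional laws have finite variance and, for all $j\in V$,
\begin{equation}
\label{EqQVF}
\var(X_j\mid X_{\pa(j)})=\beta_{j0}\,\mu_j+\beta_{j1}\,\mu_j^2,
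\qquad\text{where } \mu_j:=\E(X_j\mid X_{\pa(j)}).
\end{equation}
The coefficients are $(1,0)$ for a Poisson node, $(1,-1/N)$ for a Binomial node with $N$ trials, and $(0,1)$ for an Exponential node. A class of models is \emph{identifiable} if any two members with the same law have the same graph. As in~\cite{PR}, the coefficients are common to the whole class.

\subsection{Identifiability of QVF DAG models}

The idea is visible with two Poisson nodes. Suppose that one graph makes $X_2$ a root with law $\mathrm{Poisson}(\lambda)$, while another makes it $\mathrm{Poisson}(g(X_1))$ given $X_1$. Computing $\E X_2$ and $\E[X_2(X_2-1)]$ in both ways gives $\E g(X_1)=\lambda$ and $\E g(X_1)^2=\lambda^2$. So $g(X_1)$ is constant, and the edge $1\to2$ has no effect. For a general QVF node, the following polynomial plays the role of $x(x-1)$.

\begin{proposition}
\label{PropT}
In a QVF DAG model with $\beta_{j1}\ne-1$, let $T_j(x):=(x^2-\beta_{j0}x)/(1+\beta_{j1})$. If $S\subseteq\nd(j)$ and $\E(X_j^2\mid X_S)<\infty$ almost surely, then
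\begin{equation}
\label{EqKey}
\var(\mu_j\mid X_S)=\E\big(T_j(X_j)\mid X_S\big)-\E(X_j\mid X_S)^2 .
\end{equation}
\end{proposition}

\begin{proof}
By the local Markov property and~\eqref{EqQVF},
\[
\mu_j=\E(X_j\mid X_{\nd(j)})\qquad\text{and}\qquad \mu_j^2=\E\big(T_j(X_j)\mid X_{\nd(j)}\big).
\]
Take the conditional expectation of both equations given $X_S$. (If $\E X_j^2=\infty$, do so on each of the events $\{\E(X_j^2\mid X_S)\le t\}$, where $X_j$ is square integrable.)
\end{proof}

\begin{theorem}[Identifiability for $p$-variate QVF DAG models]
\label{ThmIde}
Fix coefficients with $\beta_{j1}\ne-1$ for all $j$. Consider the QVF DAG models with these coefficients in which, for all $j\in V$ and $S\subseteq\nd(j)$,
\begin{equation}
\label{EqMin}
\mu_j \text{ is almost surely a function of } X_S\quad\Longrightarrow\quad \pa(j)\subseteq S .
\end{equation}
This class is identifiable.
\end{theorem}

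The proof is in Appendix~\ref{AppIde}. Theorem~\ref{ThmIde} contains \cite[Theorem 2.2]{PR}. That theorem assumes $\beta_{j1}>-1$, and it assumes $\var(\mu_j\mid X_S)>0$ whenever $S\subseteq\nd(j)$ omits a parent of $j$, which implies~\eqref{EqMin}. Its further hypothesis $\beta_{j0}+\beta_{j1}\E(X_j\mid X_S)\neq0$ is not needed, and neither is any unconditional moment. Conditions essentially equal to~\eqref{EqMin} were used earlier in~\cite{PS,Zhou,RKGA}. The value $\beta_{j1}=-1$ has to be excluded, since two dependent Bernoulli variables fit either direction of the edge.

\section{OverDispersion Scoring (ODS) Algorithm}
\label{SecAlg}

From now on $X$ is an integer-valued QVF DAG model with $\beta_{j1}>-1$ for all $j$. The \emph{moralized graph} joins two nodes if they are adjacent in $G$ or share a child. Let $\N(j)$ be the set of neighbors of $j$ in this graph, and let $d\ge1$ bound its degrees. We observe $n\ge3$ independent copies $X^{(1)},\dots,X^{(n)}$ of $X$. We write $\hE$ for sample averages, and set
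\[
\eta:=\max\{n,p\},\qquad L:=\log\eta .
\]

The algorithm uses regressions and scores. For the regressions, let $X_0:=1$ carry the intercept, and let $A_j:\R\to\R$ be the smooth convex log-partition function chosen for node $j$. To regress $X_j$ on an index set $I\ni0$ is to minimize
\begin{equation}
\label{EqLasso}
\ell_j(\theta)+\lambda\sum_{t\in I\setminus\{0\}}|\theta_t|,
\qquad
\ell_j(\theta):=\hE\big[A_j(\langle\theta,X_I\rangle)-X_j\langle\theta,X_I\rangle\big],
\end{equation}
over $\theta\in\R^I$, and to select the nodes with non-zero coefficients.

For the scores, fix a node $k$ and a set $C\subseteq V\setminus\{k\}$. The \emph{cell} $x$ consists of the $n(x)$ observations with $X_C=x$. It is \emph{retained} if $n(x)\ge c_0n$, where $c_0$ is a tuning parameter. Let $\widehat m_x$ and $\widehat v_x$ be the sample mean and variance of $X_k$ in the cell, and let $\widehat b_x:=\beta_{k0}+\beta_{k1}\widehat m_x$. The overdispersion score of~\cite{PR} is
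\begin{equation}
\label{EqScore}
\hS(k,C):=\sum_{x\text{ retained}}w_x\,\frac{\widehat v_x-\widehat b_x\widehat m_x}{\widehat b_x^{\,2}},
\end{equation}
where the weights $w_x$ are proportional to $n(x)$ and sum to one. For $C=\emptyset$ there is a single cell. The algorithm has three steps.

\begin{enumerate}
\item[1)] Regress each $X_j$ on all other variables, and call the selected set $\widehat\N(j)$.
\item[2)] Build an ordering $\widehat\pi$ one node at a time. If $U$ is the set already placed, append a node $k\notin U$ that minimizes $\hS(k,\widehat\N(k)\cap U)$.
\item[3)] Regress each $X_j$ on its predecessors in $\widehat\pi$. The selected nodes are the parents of $j$ in the output $\widehat G$. For the last node, the regression from Step 1) is reused.
\end{enumerate}

\subsection{Computational Complexity}

In~\cite{PR}, Step 2) considers only the neighbors of the node placed last. This can make a correct ordering unreachable (Example~\ref{ExOrder}), so we consider all unplaced nodes, as is done in~\cite{PH}. The score of a node changes only when one of its neighbors is placed. Hence, if Step 1) is correct, at most $p(d+1)$ scores are computed, the same order as in~\cite{PR}.

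\subsection{Statistical Guarantees}
\label{SecStat}

Each node $j$ has two regression problems, each with a target support $S$ inside an index set $I$:
\[
\begin{array}{lll}
\text{for Step 1):} & S=\{0\}\cup\N(j), & I=\{0\}\cup (V\setminus\{j\});\\[2pt]
\text{for Step 3):} & S=\{0\}\cup\pa(j), & I=\{0\}\cup\nd(j).
\end{array}
\]
In each problem, let $\theta^*$ minimize $\E\,\ell_j$ among vectors supported on $S$. Let $Q:=\nabla^2\ell_j(\theta^*)$ be the sample Hessian and $r:=X_j-A_j'(\langle\theta^*,X_I\rangle)$ the residual. The conditions below are imposed on all $2p$ problems, and the two steps may use different values of $\lambda$.

\begin{assumption}[Dependence and incoherence]
\label{AssDep}
For constants $\rho_{\min}>0$ and $\alpha\in(0,1]$, the eigenvalues of $Q_{SS}$ are at least $\rho_{\min}$, and $\|Q_{SS}^{-1}Q_{St}\|_1\le1-\alpha$ for all $t\in I\setminus S$.
\end{assumption}

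As in~\cite{PR}, this is a condition on the sample. We write $\mathcal D$ for the event that it holds.

\begin{assumption}[Concentration]
\label{AssCon}
For a constant $M$, we have $\E e^{|X_j|}\le M$ for all $j\in V$.
\end{assumption}

\begin{assumption}[Log-partition]
\label{AssLog}
For constants $\kappa_1>0$ and $\kappa_2\in[0,1/4]$, we have $6\|\theta^*\|_1\le\kappa_1$, and $|A_j'|,|A_j'''|\le n^{\kappa_2}$ on $(-\kappa_1L,\kappa_1L)$.
\end{assumption}

\begin{assumption}[Residual]
\label{AssRes}
We have $\E r^4\le M$, and $|\E(X_tr)|\le\alpha\lambda/4$ for all $t\in I$.
\end{assumption}

The conditions on the penalty and the signal are those of~\cite{PR}. For constants $a\in(2\kappa_2,1/2)$ and $\rho_{\max}>0$,
\begin{equation}
\label{EqTune}
\frac{9L^2}{n^a}\le\lambda\le\frac{\rho_{\min}^2}{30\,n^{\kappa_2}L\,d\,\rho_{\max}},
\qquad
\min_{t\in S\setminus\{0\}}|\theta^*_t|\ge\frac{10\sqrt d\,\lambda}{\rho_{\min}} .
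\end{equation}
Below, $C_\epsilon$ depends only on $\epsilon$, the constants in the hypotheses, an upper bound on all $|\beta_{j0}|$ and $|\beta_{j1}|$, and a positive lower bound on all $1+\beta_{j1}$. It does not depend on $(n,p,d)$.

\subsubsection{Step 1): Recovery of the Moralized Graph}

\begin{theorem}[Learning the moralized graph]
\label{ThmMoral}
Suppose that Assumptions~\ref{AssCon}--\ref{AssRes} and~\eqref{EqTune} hold. For every $\epsilon>0$ there is $C_\epsilon$ such that, if $n\ge C_\epsilon L^{5+d}$, then with probability at least $\PP(\mathcal D)-\epsilon$ every choice of minimizers in Step 1) gives $\widehat\N(j)=\N(j)$ for all $j$.
\end{theorem}

The proof is in Appendix~\ref{AppReg}.

\subsubsection{Step 2): Recovery of the Causal Ordering}

This step needs a quantitative form of~\eqref{EqMin}, and a bound on the denominators in~\eqref{EqScore}.

\begin{assumption}
\label{AssGap}
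There are constants $M_{\min},\omega_{\min}>0$ such that, for all $k\in V$ and $C\subseteq\nd(k)$, almost surely:
\begin{itemize}
\item[(a)] $\var(\mu_k\mid X_C)\ge M_{\min}$ if $\pa(k)\not\subseteq C$;
\item[(b)] $|\beta_{k0}+\beta_{k1}\E(X_k\mid X_C)|\ge\omega_{\min}$.
\end{itemize}
\end{assumption}

\begin{theorem}[Recovery of the causal ordering]
\label{ThmOrder}
Suppose that Assumptions~\ref{AssCon} and~\ref{AssGap} hold, and that Step 2) is run with the true sets $\N(k)$. For every $\epsilon>0$ there is $C_\epsilon$ such that, if $C_\epsilon L^5/n\le c_0\le L^{-d}$, then $\widehat\pi$ is a causal ordering with probability at least $1-\epsilon$. In particular, $c_0=L^{-d}$ works whenever $n\ge C_\epsilon L^{5+d}$.
\end{theorem}

The proof is in Appendix~\ref{AppOrder}.

\subsubsection{Step 3): Recovery of the DAG}

Since $\widehat\pi$ depends on the data, we need a guarantee for all causal orderings at once.

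\begin{theorem}[Learning DAG structure]
\label{ThmDAG}
Under the hypotheses of Theorem~\ref{ThmMoral}, the following holds with probability at least $\PP(\mathcal D)-\epsilon$. For every causal ordering and every $j$, every minimizer in the regression of $X_j$ on its predecessors selects exactly $\pa(j)$.
\end{theorem}

This is proved together with Theorem~\ref{ThmMoral} in Appendix~\ref{AppReg}.

\begin{corollary}[Learning QVF DAG models]
\label{CorMain}
Suppose that Assumptions~\ref{AssCon}--\ref{AssRes} and~\ref{AssGap} and condition~\eqref{EqTune} hold, and let $c_0=L^{-d}$. For every $\epsilon>0$ there is $C_\epsilon$ such that
\[
n\ge C_\epsilon\max\big\{(dL^3)^{1/(a-\kappa_2)},\,L^{5+d}\big\}
\quad\Longrightarrow\quad
\PP(\widehat G=G)\ge\PP(\mathcal D)-\epsilon .
\]
\end{corollary}

The proof is in Appendix~\ref{AppCor}. The first term in the maximum serves only to make the range of $\lambda$ in~\eqref{EqTune} non-empty. The sample size is that of \cite[Corollary 3.11]{PR}, but the statement differs in the following ways.

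\begin{enumerate}
\item Step 2) searches all unplaced nodes. Our proof also covers the printed rule whenever its candidate list contains a node whose parents are all placed. This is always so when the causal ordering is unique.

\item Assumption~\ref{AssRes} is added. The proof in~\cite{PR} treats the gradient of the loss as zero outside $S$, and Example~\ref{ExRes} shows that the conclusion fails without some bound on $\E(X_tr)$. This expectation vanishes when the regression specifies the conditional mean correctly. We do not claim that the bound on $\E r^4$ is necessary. After enlarging $M$, it follows from Assumptions~\ref{AssCon} and~\ref{AssLog} for correctly specified means, and also for the Binomial and Poisson losses. Indeed, in the Binomial case $A_j'$ is bounded, and in the Poisson case Assumption~\ref{AssLog} forces $\|\theta^*\|_1\le1/24$.

\item We state the conditions under which the scores exist. The printed condition $c_0\ge L^d$ retains no cell, and the proof in~\cite{PR} in fact takes $c_0$ of order $L^{-d}$ and counts integer cells. We also impose Assumption~\ref{AssGap}(b) when $C\supseteq\pa(k)$, because the score divides by this quantity in that case too.

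\item The intercept is counted in $S$, and the interval in Assumption~\ref{AssLog} includes negative arguments. The proof in~\cite{PR} drops the intercept, and ours is unchanged if it is dropped.
\end{enumerate}

The restricted faithfulness assumption and the upper eigenvalue bound of~\cite{PR} are not used. On the other hand, Theorems~\ref{ThmMoral} and~\ref{ThmDAG} use $n\ge C_\epsilon L^{5+d}$, which~\cite{PR} requires for the corollary but not for the two regression theorems on their own.

\section{Counterexamples}
\label{SecEx}

The two examples below explain the first two changes. They are not used in the proofs.

\begin{example}[The printed search rule]
\label{ExOrder}
Let $G$ be $1\to2\to5\leftarrow4\leftarrow3$, and let $X_j$ given its parents be $\mathrm{Bin}(2,\frac14+\frac1{16}\sum_{k\in\pa(j)}X_k)$. The law has full support on $\{0,1,2\}^5$, and Assumptions~\ref{AssCon} and~\ref{AssGap} hold. A causal ordering starts with $1$ or $3$, say with $1$. If each node must be a neighbor of the previous one in the moralized graph, then the second node is $2$ and the third is $4$ or $5$. Both have an unplaced parent. So the printed rule never returns a causal ordering.
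\end{example}

\begin{example}[Residual correlation]
\label{ExRes}
Let $G$ be $1\to2\to3$. For a small fixed $\delta>0$, let
\[
X_1\sim\mathrm{Bin}(2,\tfrac14),\qquad
X_{k+1}\mid X_k\sim\mathrm{Bin}\big(2,\tfrac14+\delta\,\mathbf 1\{X_k\ge1\}\big)\quad(k=1,2).
\]
Take $A_j(z)=2\log(1+e^z)$, $\kappa_2=1/8$, $a=3/8$ and $\lambda=9L^2/n^a$, and let $n\to\infty$.

At $\delta=0$ the variables are independent, $\E Q$ is positive definite, and $(\E Q_{SS})^{-1}\E Q_{St}=(\frac12,0,\dots,0)^T$. By the implicit function theorem, $\theta^*$ is smooth in $\delta$. So for small $\delta$ we have $\PP(\mathcal D)\to1$, with $\alpha=1/4$ and some $\rho_{\min}>0$. For $t\in S\setminus\{0\}$, the first-order conditions give $\cov(X_j,X_t)=c\,\theta_t^*+O(\delta^2)$ with $c>0$. This covariance has exact order $\delta$, so $\theta_t^*\ne0$. The restricted faithfulness condition of~\cite{PR} holds too, since it compares this covariance with a term that is $O(\delta^2)$. The variables are bounded with full support, so for large $n$ all our hypotheses hold except possibly the bound on $\E(X_tr)$.

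Consider $j=3$ and $S=\{0,2\}$, and let $g(x):=\E(r\mid X_2=x)$. By the first-order conditions, $g(X_2)$ is orthogonal to $1$ and $X_2$. It is non-zero, because $A_3'(\theta_0^*+\theta_2^*x)$ is constant or strictly monotone in $x$, and $\E(X_3\mid X_2=x)$ is neither. Since $X_2$ takes three values, only affine functions of $X_2$ are orthogonal to $g(X_2)$. Now $\E(X_1\mid X_2=x)$ is a positive multiple of $\PP(X_1\ge1\mid X_2=x)$. By Bayes' rule, this probability is a non-constant logistic function of $x$, with values near $7/16<1/2$. It is therefore strictly convex on $[0,2]$, and
\[
\E(X_1r)=\E\big[g(X_2)\,\E(X_1\mid X_2)\big]\ne0 .
\]
By convexity and the law of large numbers, the minimizer of~\eqref{EqLasso} subject to $\theta_1=0$ tends to $\theta^*$ in probability, and $\partial\ell_3/\partial\theta_1$ at that point tends to $-\E(X_1r)$. At an unconstrained minimizer, this derivative has absolute value at most $\lambda\to0$. So the regression of $X_3$ on $(X_1,X_2)$ selects node $1$ with probability tending to one, and $\PP(\widehat G=G)\to0$.
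\end{example}

\begin{thebibliography}{99}

\bibitem{PR} G. Park and G. Raskutti, ``Learning quadratic variance function (QVF) DAG models via overdispersion scoring (ODS),'' arXiv:1704.08783, 2017. Journal version: \emph{Journal of Machine Learning Research}, vol.~18, no.~224, pp.~1--44, 2018.

\bibitem{PR15} G. Park and G. Raskutti, ``Learning large-scale Poisson DAG models based on overdispersion scoring,'' in \emph{Advances in Neural Information Processing Systems}, 2015.

\bibitem{PS} G. Park and S. Park, ``High-dimensional Poisson structural equation model learning via $\ell_1$-regularized regression,'' arXiv:1810.02501, 2018.

\bibitem{PH} G. Park and H. Park, ``Identifiability of generalized hypergeometric distribution (GHD) directed acyclic graphical models,'' arXiv:1805.02848, 2018.

\bibitem{Zhou} W. Zhou, X. He, W. Zhong, and J. Wang, ``Efficient learning of quadratic variance function directed acyclic graphs via topological layers,'' arXiv:2111.01560, 2021.

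\bibitem{RKGA} G. Rajendran, B. Kivva, M. Gao, and B. Aragam, ``Structure learning in polynomial time: Greedy algorithms, Bregman information, and exponential families,'' in \emph{Advances in Neural Information Processing Systems}, 2021. arXiv:2110.04719.

\bibitem{Ni} Y. Ni, ``Causal discovery beyond conditional independence: Identifiability, algorithms, and statistical inference for directed acyclic and cyclic graphs,'' arXiv:2610.23543, 2026.

\bibitem{PB} J. Peters and P. B\"uhlmann, ``Identifiability of Gaussian structural equation models with equal error variances,'' \emph{Biometrika}, vol.~101, pp.~219--228, 2014.

\bibitem{Wainwright} M. J. Wainwright, ``Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso),'' \emph{IEEE Transactions on Information Theory}, vol.~55, pp.~2183--2202, 2009.

\bibitem{LST} J. D. Lee, Y. Sun, and J. E. Taylor, ``On model selection consistency of regularized M-estimators,'' arXiv:1305.7477, 2013.

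\bibitem{LSRC} Y.-H. Li, J. Scarlett, P. Ravikumar, and V. Cevher, ``Sparsistency of $\ell_1$-regularized $M$-estimators,'' arXiv:1410.7605, 2014.

\bibitem{Tropp} J. A. Tropp, ``Just relax: Convex programming methods for identifying sparse signals in noise,'' \emph{IEEE Transactions on Information Theory}, vol.~52, pp.~1030--1051, 2006.

\bibitem{BT} B. Bercu and A. Touati, ``Exponential inequalities for self-normalized martingales with applications,'' \emph{Annals of Applied Probability}, vol.~18, pp.~1848--1869, 2008.

\end{thebibliography}

\section{Appendix}

\subsection{Proof for Theorem~\ref{ThmIde}}
\label{AppIde}

\begin{proof}
Suppose that two models in the class have the same law but different graphs $G$ and $G'$. Primes refer to $G'$. Let $j$ be the first node, in a causal ordering of $G$, with $\pa(j)\ne\pa'(j)$. The nodes before $j$ have the same parents in both graphs, so all their $G'$-ancestors also come before $j$. Hence $\pa(j)\subseteq\nd'(j)$.

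We may therefore apply~\eqref{EqKey} to both models with $S=\pa(j)$. Its right-hand side does not involve the graph, so
\[
\var(\mu_j'\mid X_{\pa(j)})=\var(\mu_j\mid X_{\pa(j)})=0 .
\]
By~\eqref{EqMin} for $G'$, we get $\pa'(j)\subseteq\pa(j)$. In particular $\pa'(j)\subseteq\nd(j)$, so the same step with the two graphs exchanged gives $\pa(j)\subseteq\pa'(j)$. This contradicts the choice of $j$.
\end{proof}

\subsection{Concentration of sample moments}
\label{AppCon}

In the remaining proofs, $K$ denotes a positive constant that may change from line to line. It has the same dependencies as $C_\epsilon$, except that it does not depend on $\epsilon$. All three theorems of Section~\ref{SecStat} have $n\ge C_\epsilon L^{5+d}$. By increasing $C_\epsilon$, we may assume that $L$ exceeds any given constant and that $K/\eta\le\epsilon$.

\begin{lemma}
\label{LemDev}
Let $\hE$ average over $m$ independent copies of $Y$, where $\E Y^2\le\sigma^2$ and $\sigma>0$. Outside an event of probability $2\eta^{-4}$,
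\[
\hE Y^2\le\sigma^2\quad\Longrightarrow\quad|\hE Y-\E Y|\le4\sigma\sqrt{L/m}.
\]
\end{lemma}

\begin{proof}
For all real $y$ we have $e^{y-y^2/2}\le1+y+y^2/2$: the left side is at most $1+y$ if $y\ge0$, and at most $e^y$ if $y\le0$. Hence $\E e^{tY-t^2Y^2/2}\le e^{t\E Y+t^2\sigma^2/2}$. By independence and Markov's inequality, with probability at least $1-e^{-4L}$,
\[
t(\hE Y-\E Y)\le\tfrac12t^2(\hE Y^2+\sigma^2)+4L/m .
\]
Take $t=\pm2\sigma^{-1}\sqrt{L/m}$.
\end{proof}

\begin{lemma}
\label{LemCell}
Under Assumption~\ref{AssCon}, the following holds with probability at least $1-K/\eta$. All observations satisfy $|X_k^{(i)}|\le4L$, and for every $k\in V$, $C\subseteq\N(k)$, non-empty cell $x$ and $q\in\{1,2\}$,
\begin{equation}
\label{EqCell}
\big|\hE(X_k^q\mid X_C=x)-\E(X_k^q\mid X_C=x)\big|\le KL^q\sqrt{L/n(x)} .
\end{equation}
In particular, taking $C=\emptyset$ gives $\hE X_k^2\le K$.
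\end{lemma}

\begin{proof}
Since $2^d\le n$, there are at most $\eta^3$ triples $(i,k,C)$. By Markov's inequality, with probability at least $1-2M/\eta$, all the variables $e^{|X_k|}$ and $\E(e^{|X_k|}\mid X_C)$ are at most $\eta^4$ at every observation.

Fix $(k,C)$ and condition on $X_C^{(1)},\dots,X_C^{(n)}$. The values of $X_k$ in cell $x$ are then independent draws from its law given $X_C=x$. Since $y^{2q}e^{-y}$ decreases for $y\ge4$, we have $X_k^{2q}\le(4L)^{2q}(1+\eta^{-4}e^{|X_k|})$. So in every cell with $\E(e^{|X_k|}\mid X_C=x)\le\eta^4$, Lemma~\ref{LemDev} applies to $Y=X_k^q$ with $\sigma^2=2(4L)^{2q}$. Its premise holds on the event of the first paragraph. A union bound over at most $n$ cells, $\eta^2$ pairs $(k,C)$ and two values of $q$ costs a further $4/\eta$.
\end{proof}

\subsection{Proof for Theorems~\ref{ThmMoral} and~\ref{ThmDAG}}
\label{AppReg}

We begin with a deterministic statement.

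\begin{lemma}
\label{LemDescent}
Let $\ell:\R^I\to\R$ be convex and differentiable. Let $\theta^*$ be supported on $S$, where $0\in S$ and $|S|\le s$. Let $Q$ be a symmetric positive semidefinite matrix satisfying Assumption~\ref{AssDep}. Suppose that
\begin{equation}
\label{EqLin}
\|\nabla\ell(\theta^*+\Delta)-Q\Delta\|_\infty<\alpha\lambda/2
\qquad\text{whenever }\|\Delta\|_1\le R:=2s\lambda/\rho_{\min}.
\end{equation}
Then $F(\theta):=\ell(\theta)+\lambda\sum_{t\ne0}|\theta_t|$ attains its minimum. Every minimizer $\theta$ is supported on $S$ and satisfies $\|\theta-\theta^*\|_2\le\frac32\sqrt s\,\lambda/\rho_{\min}$.
\end{lemma}

\begin{proof}
Let $\theta=\theta^*+\Delta$ minimize $F$ over the ball $\|\Delta\|_1\le R$. Put $e:=\nabla\ell(\theta)-Q\Delta$ and $h:=\|\Delta_{S^c}\|_1$. Define a direction $u$ by
\[
u_{S^c}:=\Delta_{S^c},\qquad u_S:=-Q_{SS}^{-1}Q_{SS^c}\Delta_{S^c}.
\]
Then $(Qu)_S=0$ and $\Delta-u$ is supported on $S$, so $u^TQ\Delta=u^TQu\ge0$. By incoherence, $\|u_S\|_1\le(1-\alpha)h$.

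Move from $\theta$ to $\theta-\tau u$, with $\tau>0$ small. Both $\|\Delta\|_1$ and $\sum_{t\neq0}|\theta_t|$ lose $\tau h$ outside $S$ and gain at most $\tau(1-\alpha)h$ on $S$. So we stay in the ball, and $F$ changes by at most
\[
-\tau u^T(Q\Delta+e)-\tau\alpha\lambda h+o(\tau)\le-\tau h\,(\alpha\lambda-2\|e\|_\infty)+o(\tau).
\]
By~\eqref{EqLin} and minimality, $h=0$.

Next move from $\theta$ to $\theta-\tau\Delta$. Minimality gives $\Delta^T(Q\Delta+e)\le\lambda\|\Delta\|_1$. Since $\Delta$ is supported on $S$,
\[
\rho_{\min}\|\Delta\|_2^2\le\Delta^TQ\Delta\le\tfrac32\lambda\|\Delta\|_1\le\tfrac32\lambda\sqrt s\,\|\Delta\|_2 .
\]
This is the claimed bound, and it gives $\|\Delta\|_1\le\frac34R$. Thus every minimizer over the ball is interior, and by convexity it is a global minimizer. There is no global minimizer outside the ball, since the segment joining it to $\theta$ would contain one on the boundary.
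\end{proof}

\begin{proof}[Proof for Theorems~\ref{ThmMoral} and~\ref{ThmDAG}]
We verify~\eqref{EqLin} with $s=2d$ for all $2p$ problems. Work on the event of Lemma~\ref{LemCell}. There, every observation has $|\langle\theta^*,X_I\rangle|\le\frac23\kappa_1L$, and hence $|r|\le4L+n^{1/4}\le5n^{1/4}$. Apply Lemma~\ref{LemDev} with $m=n$ to the following variables, in this order.
\[
\begin{array}{c|c|l|l}
Y&\sigma^2&\text{why }\hE Y^2\le\sigma^2&\text{conclusion}\\ \hline
|X_t|^3&KL^4&|X_t|\le4L,\ \ \hE X_t^2\le K&\hE|X_t|^3\le K\rule{0pt}{13pt}\\[2pt]
r^2&Kn&|r|\le5n^{1/4}&\hE r^2\le K\sqrt L\\[2pt]
X_tr&KL^{5/2}&|X_t|\le4L,\ \ \hE r^2\le K\sqrt L&|\hE(X_tr)|\le\alpha\lambda/4+KL^{7/4}/\sqrt n
\end{array}
\]
In each row $\E Y^2\le K$, by Assumptions~\ref{AssCon} and~\ref{AssRes}. There are at most $K\eta^2$ such variables, so all the conclusions hold with probability at least $1-K/\eta$.

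By~\eqref{EqTune}, $R=4d\lambda/\rho_{\min}\le K/(n^{\kappa_2}L)$. For $\|\Delta\|_1\le R$, every observation therefore has $|\langle\Delta,X_I\rangle|\le K<\frac13\kappa_1L$, and Assumption~\ref{AssLog} applies along the segment from $\theta^*$ to $\theta^*+\Delta$. Taylor's theorem for $A_j'$, followed by H\"older's inequality, gives
\begin{align*}
\big|[\nabla\ell_j(\theta^*+\Delta)-Q\Delta]_t\big|
&\le|\hE(X_tr)|+\tfrac12n^{\kappa_2}\,\hE\big(|X_t|\langle\Delta,X_I\rangle^2\big)\\
&\le\alpha\lambda/4+KL^{7/4}/\sqrt n+Kn^{\kappa_2}R^2\\
&\le\lambda\big(\alpha/4+KL^{-1/4}+Kd/L\big).
\end{align*}
The last line uses $\lambda\ge L^2/\sqrt n$ and the bound on $R$. Since $L^d\le n\le e^L$, we have $d/L\le1/\log L$. So~\eqref{EqLin} holds once $L$ is large.

On $\mathcal D$, Lemma~\ref{LemDescent} now shows that every minimizer vanishes outside $S$ and lies within $3\sqrt d\,\lambda/\rho_{\min}$ of $\theta^*$. By~\eqref{EqTune}, it selects exactly $S\setminus\{0\}$. This proves Theorem~\ref{ThmMoral}. The hypotheses of Lemma~\ref{LemDescent} persist when $I$ is replaced by any subset containing $S$. In a causal ordering, the predecessors of $j$ contain $\pa(j)$ and lie in $\nd(j)$. So Theorem~\ref{ThmDAG} holds on the same event.
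\end{proof}

\subsection{Proof for Theorem~\ref{ThmOrder}}
\label{AppOrder}

\begin{proof}
Work on the event of Lemma~\ref{LemCell}, and put $\delta:=\sqrt{L^5/(c_0n)}\le C_\epsilon^{-1/2}$. Fix $k\in V$ and $C\subseteq\N(k)\cap\nd(k)$. We show that, for large $C_\epsilon$,
\begin{equation}
\label{EqSep}
\hS(k,C)\le K\delta\ \ \text{ if }\pa(k)\subseteq C,
\qquad\qquad
\hS(k,C)\ge1/K\ \ \text{ otherwise.}
\end{equation}

\emph{The retained cells hold at least $n/4$ observations.} Let $K_0$ be a constant bounding all $\hE|X_t|$. At least half of the observations have $\|X_C\|_1\le2K_0d$. The number of integer points in this ball is at most
\[
e^{2K_0d}\Big(\sum_{z\in\mathbb Z}e^{-|z|}\Big)^{|C|}\le(3e^{2K_0})^d\le L^d/4 .
\]
So the discarded cells in the ball hold at most $c_0nL^d/4\le n/4$ observations, which proves the claim. It follows that $w_x\le4n(x)/n$, and hence
\begin{equation}
\label{EqDen}
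\sum_xw_x\widehat b_x^{\,2}\le K\Big(1+\sum_xw_x\widehat m_x^2\Big)\le K\big(1+4\hE X_k^2\big)\le K .
\end{equation}

\emph{The numerators are accurate.} In a retained cell, \eqref{EqCell} bounds the error of $\widehat m_x$ by $K\delta/L$ and the error of the second moment by $K\delta$. Since $|\widehat m_x|\le4L$, the error of $\widehat m_x^2$ is also at most $K\delta$. If $\widehat v_x$ has divisor $n(x)$, then
\[
\widehat v_x-\widehat b_x\widehat m_x=(1+\beta_{k1})\big[\hE(T_k(X_k)\mid X_C=x)-\widehat m_x^2\big],
\]
and using the divisor $n(x)-1$ changes this by at most $KL^2/n(x)\le K\delta$. Comparing with~\eqref{EqKey} gives
\[
\big|\widehat v_x-\widehat b_x\widehat m_x-(1+\beta_{k1})\var(\mu_k\mid X_C=x)\big|\le K\delta .
\]
Also $|\widehat b_x|\ge\omega_{\min}/2$ for small $\delta$, by Assumption~\ref{AssGap}(b).

\emph{The scores are separated.} If $\pa(k)\subseteq C$, then $\var(\mu_k\mid X_C)=0$, so $\hS(k,C)\le K\delta$. Otherwise, by Assumption~\ref{AssGap}(a), every numerator is at least $(1+\beta_{k1})M_{\min}/2$ for small $\delta$. Jensen's inequality and~\eqref{EqDen} give $\sum_xw_x/\widehat b_x^{\,2}\ge1/K$. This proves~\eqref{EqSep}.

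Now suppose that the set $U$ of placed nodes contains the parents of all its members, as it does at the start. Then $U\subseteq\nd(k)$ for every $k\notin U$, and $\N(k)\cap U$ contains $\pa(k)$ exactly when $U$ does. By acyclicity, some unplaced node has all its parents in $U$. For small $\delta$, \eqref{EqSep} shows that Step 2) picks such a node. Hence $\widehat\pi$ is a causal ordering.
\end{proof}

\subsection{Proof for Corollary~\ref{CorMain}}
\label{AppCor}

\begin{proof}
The event used in Appendix~\ref{AppReg} has probability at least $1-K/\eta$, and it is contained in the event used in Appendix~\ref{AppOrder}. On its intersection with $\mathcal D$, Step 1) returns the sets $\N(j)$. Step 2) therefore returns a causal ordering, and Step 3) returns the sets $\pa(j)$. This includes the last node, which has no children and so has $\N(j)=\pa(j)$.
\end{proof}

\end{document}
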